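# Dissipation Determines the Cost of Learning a Stationary Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary diffusion is learned by choosing parameters of a stochastic differential equation under which the data distribution is stationary. For linear parametrizations, the kernel losses proposed for this task are convex, but the cheaper, Stein-type loss vanishes only at reversible diffusions. We determine how much irreversibility an efficient method can tolerate. Consider a linearly parametrized class of smooth diffusions on a torus whose dimension, coefficients and relaxation time are bounded by $N$. Its *dissipation* $\Sigma$ is the relaxation time multiplied by the squared distance of the force from a gradient. We learn the stationary law to total variation error $\varepsilon$ from $\mathrm{poly}(N/\varepsilon)$ samples in time $(N/\varepsilon)^{O(1+\Sigma)}$, and we prove that this exponent is optimal up to a constant factor. The lower bound is unconditional when the coefficients are accessed by evaluation. It holds for explicitly given coefficients if exponentially secure pseudorandom generators exist.

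## 1 Introduction

Many causal systems evolve in time but can be measured only once. Stationary diffusions describe such data as independent draws from the stationary law of a stochastic differential equation (SDE)

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t \tag{1}$$

(Varando and Hansen, 2020; Lorch et al., 2024). The likelihood is rarely available. Lorch et al. (2024) therefore fit $b$ and $\sigma$ with the kernel deviation from stationarity (KDS). Bleile et al. (2026) introduce a cheaper Stein-type variant (SKDS), prove that it is convex under linear parametrizations, and show that its zeros are the reversible diffusions with the target law.

Reversibility is a serious restriction for causal modeling, since a one-way influence generally breaks detailed balance. Bleile et al. also note that data from several environments may admit no reversible fit, and that guarantees are then missing. The KDS allows irreversible models, but convexity does not imply that a small loss gives a good fit in high dimension. This raises the question of which irreversible diffusions can be learned efficiently by any method.

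For reversible models, score matching (Hyvärinen, 2005) and its relatives (Barp et al., 2019) are available, and isoperimetry controls the error of score matching (Koehler et al., 2023). Work on irreversible models has concentrated on identifiability (Dettling et al., 2023; Zweig et al., 2025) and on drift estimation over a known acyclic graph (Schwank and Drton, 2026). Cryptographic barriers to distribution learning go back to Kearns et al. (1994); see Risteski and Vuong (2026) for Ising models. We know of no earlier result that ties the cost of learning to the amount of irreversibility.

We show that one dimensionless number, the dissipation $\Sigma$, determines the worst-case cost:

$$\text{optimal cost}=(N/\varepsilon)^{\Theta(1+\Sigma)}.$$

The precise statement is Corollary 6. The algorithm descends the KDS with a kernel adapted to the current parameter. It needs no graph structure, weak coupling, identifiability, or knowledge of the reversible part of the model. The lower bound already holds for acyclic models with one unknown parameter and constant relaxation time. All proofs are in the supplement.

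## 2 Background

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and identify laws with their densities. We write $\mu(f)=\int f\,d\mu$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The norm $\|f\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$. Unless stated otherwise, $c$, $C$ and the exponents in $\mathrm{poly}(\cdot)$ are absolute constants, which may change from line to line.

**Stationarity.** Put $D=\sigma\sigma^T/2$, and assume that $b$ and $D$ are smooth and $D$ is positive definite. The generator of (1) is

$$\mathcal Lf=\langle b,\nabla f\rangle+\operatorname{tr}(D\nabla^2f),$$

with semigroup $P_t$ and Lebesgue adjoint $\mathcal L^*$. There is a unique stationary density $\mu$. It is smooth and positive, and $\mu(\mathcal Lf)=0$ for all smooth $f$.

**Kernel Deviations.** For a kernel $k(x,y)=\sum_iu_i(x)u_i(y)$ and a target law $\mu$,

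$$\mathrm{KDS}(\mathcal L,\mu;k)=\sum_i\mu(\mathcal Lu_i)^2.$$

The SKDS instead tests the probability current $\mu b-\operatorname{div}(\mu D)$ against vector fields. A vanishing current is detailed balance.

**Force and Heat.** Write $|w|_D^2=\langle w,Dw\rangle$. The *force* is $F=D^{-1}(b-\operatorname{div}D)$. The diffusion is reversible exactly when $F$ is a gradient. The *heat* released along a path is the Stratonovich integral

$$Q_t=\int_0^tF\circ dX=\int_0^tq(X_s)\,ds+\int_0^t\langle F,\sigma\,dB_s\rangle,\qquad q=|F|_D^2+\operatorname{div}(DF).$$

By Itô's formula, the semigroup $h\mapsto\mathbb E_x[h(X_t)e^{\lambda Q_t}]$ has generator

$$\mathcal L^{(\lambda)}h=\mathcal Lh+2\lambda\langle DF,\nabla h\rangle+(\lambda^2|F|_D^2+\lambda q)h.$$

Integration by parts gives

$$\int f\,\mathcal L^{(\lambda)}h\,dx=-\int\big\langle\nabla f-(\lambda+1)fF,\;D(\nabla h+\lambda hF)\big\rangle\,dx. \tag{2}$$

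In particular, $\mathcal L^{(-1)}=\mathcal L^*$. This is an instance of the fluctuation symmetry of Kurchan (1998) and Lebowitz and Spohn (1999).

## 3 Dissipation and the Cost of Learning

### 3.1 Parametrization

We use a linear parametrization, as in Bleile et al. (2026). Both the drift and the diffusion matrix may be unknown.

**Definition 1 (Class of size $N$).** Let $\mathcal L_j=\langle b_j,\nabla\rangle+\operatorname{tr}(D_j\nabla^2)$, $j\le p$, have smooth coefficients. Let $\mathcal L_\theta=\sum_j\theta_j\mathcal L_j$ for $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$. The class has *size* $N\ge2$ and *relaxation time* $\tau\le N$ if, for all $\theta\in\Theta$:

1. $d,p,|\theta|\le N$ and $D_\theta\succeq I/N$;
2. every entry of $b_j$ and $D_j$ has $C^6$ norm at most $N$;
3. $\mathrm{TV}(P_t^\theta(x,\cdot),\mu_\theta)\le Ne^{-t/\tau}$ for all $x,t$, where $\mu_\theta$ is the stationary law.

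**Definition 2 (Dissipation).** Put

$$\kappa(\theta)=\inf_{V\in C^\infty(\mathbb T^d)}\ \sup_x\,|F_\theta-\nabla V|_{D_\theta}.$$

The class has *dissipation at most* $\Sigma$ if $\tau\kappa(\theta)^2\le\Sigma$ for all $\theta\in\Theta$.

Stationarity makes $F_\theta-\nabla\log\mu_\theta$ orthogonal to gradients in the inner product $\mu_\theta(\langle\cdot,D_\theta\,\cdot\rangle)$. Hence the entropy production rate $\mu_\theta(|F_\theta-\nabla\log\mu_\theta|_{D_\theta}^2)$ is at most $\kappa(\theta)^2$. So $\Sigma$ bounds the entropy produced in one relaxation time, and $\Sigma=0$ is the reversible setting of the SKDS.

**Example 3 (Driven networks).** Let $D=I$ and $b_\theta=\nabla V_\theta+w_\theta$, where $V_\theta$ collects the reciprocal interactions of a network and $w_\theta$ the one-way influences. One may take $\Sigma=\tau\sup_{\theta,x}|w_\theta(x)|^2$. The reciprocal interactions enter this bound only through $\tau$.

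### 3.2 Main Results

A *learner* receives $N,\tau,\Sigma,\varepsilon$ and independent samples from $\mu=\mu_{\theta^*}$, with $\theta^*\in\Theta$ unknown. It *succeeds* if it returns $\hat\theta\in\Theta$ with $\mathrm{TV}(\mu_{\hat\theta},\mu)\le\varepsilon$. A *query* returns all $b_j,D_j$ and their first two derivatives at one point. The *cost* counts samples, queries, projections onto $\Theta$, random numbers and elementary real operations.

**Theorem 4 (Upper bound).** *There is a learner that succeeds with probability at least $0.99$ on every class of size $N$ and dissipation at most $\Sigma$, for every $\varepsilon\in(0,1)$. It uses $(N/\varepsilon)^C$ samples and has cost at most $(N/\varepsilon)^{C(1+\Sigma)}$.*

The number of samples does not depend on $\Sigma$. The next result shows that the computation must.

An *exponentially secure pseudorandom generator* is a polynomial-time map from $n$ to $10n^2$ bits with the following property. For some $\gamma>0$ and all large $n$, no circuit of size $2^{\gamma n}$ distinguishes its output from uniform bits with advantage $2^{-\gamma n}$. Such maps exist, for instance, if exponentially hard one-way permutations do (Goldreich and Levin, 1989).

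**Theorem 5 (Lower bound).** *There are constants $c,C,s_0>0$ such that for all integers $s\ge s_0$ and $\ell\ge1$ there is a family of classes, each with one free parameter, with*

$$N=(s\ell)^C,\qquad \tau\le C,\qquad \Sigma=Cs,$$

*for which the following holds at accuracy $\varepsilon=e^{-C\ell}$.*

*(a) A learner that succeeds with probability $2/3$ throughout the family needs at least $2^{cs\ell}$ samples and queries in total.*

*(b) If exponentially secure pseudorandom generators exist, the coefficients can be chosen computable in polynomial time. A randomized Turing machine that is given their description then needs time $2^{cs\ell}$ to succeed with probability $2/3$. Here $c$ and $s_0$ depend on the generator.*

**Corollary 6 (Optimal exponent).** *Let $\mathrm{Cost}(M,\Sigma)$ be the least worst-case cost of succeeding with probability $2/3$ on all problems with $N/\varepsilon\le M$ and dissipation at most $\Sigma$. For $\Sigma\ge C$ and $M\ge\Sigma^C$,*

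$$M^{c\Sigma}\le\mathrm{Cost}(M,\Sigma)\le M^{C\Sigma}.$$

Indeed, take $s$ proportional to $\Sigma$ and $\ell$ proportional to $\log M$ in Theorem 5(a). Thus a bound on the dissipation guarantees polynomial cost if and only if it is $O(1)$. The choice $\ell=1$ shows that constant accuracy already costs $2^{\Omega(\Sigma)}$.

## 4 Learning with an Adapted Kernel

Fix a candidate $\theta\in\Theta$. Unless indicated otherwise, $b,D,F,X$ and $P_t$ refer to this candidate.

### 4.1 Regularity and Simulation

We need derivative bounds that are polynomial in the dimension and uniform in time. They follow from Bernstein's method, in the spirit of Li and Yau (1986).

**Lemma 7 (Relative derivative bounds).** *Let $\mathcal A=\operatorname{tr}(D\nabla^2)+\langle b',\nabla\rangle+c'$ have smooth coefficients with $C^4$ norms at most $K\ge2$, and let $d\le K$ and $D\succeq I/K$. Let $g_0>0$ be smooth, with the derivatives of $\log g_0$ of orders one to four bounded by $K$. Then $g_t=e^{t\mathcal A}g_0$ satisfies*

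$$|\partial^\alpha g_t|\le K^Cg_t\qquad\text{for all }|\alpha|\le4,\ t\ge0.$$

The Euler chain with step $\Delta$ is

$$\hat X_{t+\Delta}=\hat X_t+\Delta b+\sqrt\Delta\,\sigma\xi_t,\qquad \hat Q_{t+\Delta}=\hat Q_t+\Delta q+\sqrt\Delta\,\langle F,\sigma\xi_t\rangle,$$

with $\hat Q_0=0$, coefficients evaluated at $\hat X_t$, and independent standard Gaussian vectors $\xi_t$. Let $\zeta$ have independent coordinates with a fixed smooth density supported in $[-1,1]$.

**Lemma 8 (Simulation).** *(a) Let $g_0$ be as in Lemma 7 and $\lambda\in\{0,-1,-2\}$. There is $B=\mathrm{poly}(N,K)$ such that, for $\Delta\le1/B$ and $t\in\Delta\mathbb N$,*

$$\left|\log\frac{\mathbb E_x[g_0(\hat X_t)e^{\lambda\hat Q_t}]}{\mathbb E_x[g_0(X_t)e^{\lambda Q_t}]}\right|\le Bt\sqrt\Delta.$$

*(b) Let $T\ge\tau\log(3N/\eta)$. There are $\delta,\Delta_0\ge1/\mathrm{poly}(N,T,1/\eta)$, depending only on $N,T,\eta$, such that $\hat X_T+\delta\zeta$ has law within total variation $\eta$ of $\mu_\theta$. This holds for every initial law and every step $\Delta\le\Delta_0$ dividing $T$.*

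Call $f$ *evaluable at cost $\mathcal T$* if, for all $x$ and $\eta$, one can compute $f(x)$ within $\eta$, with probability $2/3$, at cost $\mathcal T\,\mathrm{poly}(1/\eta)$. Taking medians reduces the failure probability at logarithmic expense. We use the following two rules a bounded number of times.

- **(E1)** If $f$ is evaluable and $\|f\|_{C^3}\le K$, finite differences evaluate $\mathcal L_jf$ at an extra factor $\mathrm{poly}(N,K)$.
- **(E2)** If $f$ is smooth and evaluable with $\|f\|_{C^4}\le K$, then $u=\int_0^TP_tf\,dt$ has $\|u\|_{C^4}\le\mathrm{poly}(N,K,T)$ and is evaluable at an extra factor $\mathrm{poly}(N,K,T)$.

For (E2), apply Lemmas 7 and 8(a) to $g_0=f+2K$, and use a Riemann sum and Monte Carlo averaging.

### 4.2 Evaluating the Stationary Density

Since $\mathcal L^{(-1)}=\mathcal L^*$, a density can be evaluated by weighting simulated paths with $e^{-Q_T}$. The number of paths required by such estimators is known to grow exponentially with dissipation (Jarzynski, 2006). Here there is a further difficulty. The heat contains the increment of the unknown potential $V$, which may be polynomially large even when $\Sigma=0$.

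We cancel this term with an initial density built from the mean heat. This choice is suggested by McLennan's (1959) expansion near equilibrium; see Maes and Netočný (2010). The bound below is not perturbative.

**Proposition 9 (Density estimator).** *Let $T_0=C\tau\log N$ with $C$ sufficiently large, and let $T\ge T_0$. Put*

$$\rho_0(x)=e^{-\mathbb E_xQ_{T_0}},\qquad \rho=e^{T\mathcal L^*}\rho_0,\qquad \nu=\rho\Big/\!\int\rho,\qquad W=\rho_0(X_T)e^{-Q_T}.$$

*Then $\mathbb E_xW=\rho(x)$ and $\mathrm{TV}(\nu,\mu_\theta)\le Ne^{-T/\tau}$. Moreover, $|\partial^\alpha\rho|\le\mathrm{poly}(N)\rho$ for $|\alpha|\le4$, and*

$$\int\frac{(\mathbb E_xW^2)^{1/2}}{\rho(x)}\,\nu(dx)\le\exp\Big(1+\frac{9(\Sigma+1)T}{2\tau}\Big). \tag{3}$$

This is the only place where the algorithm uses the dissipation bound. The estimator is reliable only at typical points of $\nu$, and the data need not be typical. We therefore convert it into test functions that are smooth and evaluable everywhere.

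**Lemma 10 (Residuals).** *The functions $r_j=\mathcal L_j^*\nu/\nu$ satisfy $\|r_j\|_{C^1}\le B_0=\mathrm{poly}(N)$. For each $\eta\in(0,1/2)$ there are smooth $g_j$ with*

$$\nu(|g_j-r_j|)\le\eta,\qquad \|g_j\|_{C^6}\le\mathrm{poly}(N/\eta).$$

*They are evaluable at cost $\mathrm{poly}(N,T,1/\eta)\,e^{C(\Sigma+1)T/\tau}$. The norm bounds do not depend on $T$.*

### 4.3 The KDS as a Certificate

Define

$$f_{ij}=\mathcal L_ig_j,\qquad u_{ij}=\int_0^TP_tf_{ij}\,dt,\qquad k_\theta(x,y)=\sum_{i,j\le p}u_{ij}(x)u_{ij}(y).$$

Up to sign, the $u_{ij}$ approximately solve Poisson equations, as in the generator approach to Stein's method (Gorham et al., 2019). Only $p^2$ tests are needed because the squared residual of the true Fokker–Planck equation at $\nu$ is a quadratic form in $\theta^*$.

**Proposition 11 (KDS controls total variation).** *One can choose $\eta=(\varepsilon/N)^{O(1)}$ and $T=O(\tau\log(N/\varepsilon))$ so that, for every $\theta^*\in\Theta$ and $\mu=\mu_{\theta^*}$,*

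$$\max_{i,j}|\mu(\mathcal L_\theta u_{ij})|\le4\eta\quad\Longrightarrow\quad\mathrm{TV}(\mu_\theta,\mu)\le\varepsilon.$$

*In particular, the conclusion holds if $\mathrm{KDS}(\mathcal L_\theta,\mu;k_\theta)\le16\eta^2$.*

Let $w^{ij}=(\mu(\mathcal L_lu_{ij}))_{l\le p}$. By (E2), there is $B_1=\mathrm{poly}(N/\varepsilon)$ with $|w^{ij}|+1\le B_1$. The following procedure is a relaxation method for linear inequalities (Agmon, 1954).

**Algorithm 1 (Learning via an adapted KDS).** Start at any $\theta\in\Theta$ and repeat:

1. Form the functions $u_{ij}$ for $\theta$. From fresh samples, compute $\hat w^{ij}$ with $|\hat w^{ij}-w^{ij}|\le\eta/N$.
2. If $|\langle\theta,\hat w^{ij}\rangle|\le3\eta$ for all $i,j$, return $\theta$.
3. Otherwise choose $w=\pm\hat w^{ij}$ with $\langle\theta,w\rangle>3\eta$, and replace $\theta$ by the projection of $\theta-\eta w/B_1^2$ onto $\Theta$.

The same procedure fits several environments at once. Suppose their generators are linear in a common parameter, as for shift interventions of unknown size, and each environment satisfies Definitions 1 and 2. Form the tests in every environment. A violated test in any one of them moves $\theta$ toward $\theta^*$. Theorem 4 therefore holds for all environments simultaneously, with an extra factor polynomial in their number.

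## 5 A Class That Attains the Bound

The hard diffusion writes a pseudorandom vector into a register, erases the seed, and then translates the register by an amount proportional to $\theta$. The translation changes the stationary law, but it would have no effect on a truly uniform register. Writing and erasing cost dissipation, as in Landauer's (1961) principle. Slowing the cycle by a factor $\ell$ divides this cost by $\ell$. Random resets keep the relaxation time bounded and let a cycle finish with probability $e^{-O(\ell)}$.

Let $n=s\ell$, $m=10n$ and $\Lambda=n^6$. A class is indexed by a vector $v\in\{0,1\}^m$ and a map

$$G:\{0,1\}^n\to(2^{-n}\mathbb Z/\mathbb Z)^m.$$

The state consists of a reset variable $R\in\mathbb T$, a clock $\Phi\in\mathbb T$, a seed $Z\in\mathbb T^n$ and a register $Y\in\mathbb T^m$. Fix standard smooth nonnegative bump functions as follows, with $\varrho_i,\alpha_i\le1$.

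| Function | Support | Normalization | Role |
|---|---|---|---|
| $\varrho_1(R)$ | $[0,0.5]$ | $1$ on $[0.1,0.4]$ | reset the register |
| $\varrho_2(R)$ | $[0.2,0.3]$ | $1$ on $[0.22,0.28]$ | reset clock and seed |
| $\alpha_1(\Phi)$ | $[0,0.15]$ | $1$ on $[0.02,0.13]$ | erase the register |
| $\chi(\Phi)$ | $[0.2,0.3]$ | integral $2$ | write |
| $\alpha_2(\Phi)$ | $[0.35,0.5]$ | $1$ on $[0.37,0.48]$ | erase the seed |
| $\psi(\Phi)$ | $[0.55,0.65]$ | integral $1/2$ | translate |

Let $\iota(Z)\in\{0,1\}^n$ record which half of the circle contains each $Z_i$. Let $\beta(Z)=\prod_i\beta_1(Z_i)$, where $\beta_1$ is smooth, $\frac12$-periodic and $[0,1]$-valued. It vanishes within $1/(40n)$ of $\{0,\frac12\}$ and equals one at distance at least $1/(20n)$ from this set. For $\theta\in[0,1]$, set

$$
\begin{aligned}
dR&=dB^R,\\
d\Phi&=\ell^{-1}dt+\big(c_0^2/(9\ell n)+\Lambda\varrho_2\big)^{1/2}dB^\Phi,\\
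dZ&=\big(\Lambda^{-1}+\Lambda\varrho_2+\Lambda\alpha_2\big)^{1/2}dB^Z,\\
dY_j&=\ell^{-1}\Big[(1-\varrho_1)\chi\beta\,\sin2\pi\big(G_j(\iota(Z))-Y_j\big)+\theta\psi v_j\Big]dt\\
&\qquad+\big(\sigma_0^2/\ell+\Lambda\varrho_1+\Lambda\alpha_1\big)^{1/2}dB^Y_j.
\end{aligned}\tag{4}
$$

Here $c_0\le0.01$ and $\sigma_0$ are small absolute constants, and $s\ge s_0$ is large.

**Lemma 12 (Parameters).** *For all $G$ and $v$, the class (4) has size $\mathrm{poly}(n)$, relaxation time $O(1)$ and dissipation $O(s)$.*

Since every coordinate is observed, a snapshot may show the computation in progress. The next lemma isolates how $\theta$ can enter a snapshot.

**Lemma 13 (Snapshot simulator).** *There is $c_1>0$ with the following property. For $\eta\in[2^{-c_1n},1/2]$ there is a randomized procedure $\mathrm{Sim}(\theta,v,y)$, using $\mathrm{poly}(n/\eta)$ operations and evaluations of $G$, such that:*

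*(a) for uniform $z\in\{0,1\}^n$, the law of $\mathrm{Sim}(\theta,v,G(z))$ is within total variation $2\eta$ of $\mu_\theta$;*

*(b) for uniform $y\in(2^{-n}\mathbb Z/\mathbb Z)^m$, the laws of $\mathrm{Sim}(0,v,y)$ and $\mathrm{Sim}(1,v,y)$ are within total variation $2^{-n/2}$.*

**Lemma 14 (Separation).** *For every $G$, at least $99\%$ of the vectors $v$ satisfy*

$$\mathrm{TV}(\mu_\theta,\mu_{\theta'})>e^{-C\ell}\qquad\text{whenever }\theta\in\{0,1\},\ \theta'\in[0,1],\ |\theta-\theta'|\ge\tfrac12.$$

By Lemma 14, a successful learner decides whether $\theta$ is $0$ or $1$. By Lemma 13, it then distinguishes $G(z)$ from a uniform vector. This yields Theorem 5.

## 6 Conclusion

Reversibility is not necessary for efficient learning, and convexity of the loss is not sufficient. For rapidly mixing linear classes, polynomially many samples always suffice, while the optimal exponent of the cost grows linearly with the dissipation.

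The results concern periodic state spaces and learners that return a member of the class. The dissipation bound is assumed for the whole class, and the hard examples use state-dependent noise. The constants in the exponents are large, so Algorithm 1 is a proof of feasibility. At constant accuracy, a gap remains between $2^{\Omega(\Sigma)}$ and $N^{O(1+\Sigma)}$.

## References

Agmon, S. (1954). The relaxation method for linear inequalities. *Canad. J. Math.* 6.

Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. *NeurIPS*.

Bleile, F., Lumpp, S. and Drton, M. (2026). Efficient learning of stationary diffusions with Stein-type discrepancies. *AISTATS*. arXiv:2601.16597.

Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44.

Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.

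Gorham, J., Duncan, A., Vollmer, S. and Mackey, L. (2019). Measuring sample quality with diffusions. *Ann. Appl. Probab.* 29.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.

Jarzynski, C. (2006). Rare events and the convergence of exponentially averaged work values. *Phys. Rev. E* 73.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

Kurchan, J. (1998). Fluctuation theorem for stochastic dynamics. *J. Phys. A* 31.

Landauer, R. (1961). Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.* 5.

Lebowitz, J. L. and Spohn, H. (1999). A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics. *J. Stat. Phys.* 95.

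Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.

Lorch, L., Krause, A. and Schölkopf, B. (2024). Causal modeling with stationary diffusions. *AISTATS*.

Maes, C. and Netočný, K. (2010). Rigorous meaning of McLennan ensembles. *J. Math. Phys.* 51.

McLennan, J. A. (1959). Statistical mechanics of the steady state. *Phys. Rev.* 115.

Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Schwank, R. and Drton, M. (2026). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

Varando, G. and Hansen, N. R. (2020). Graphical continuous Lyapunov models. *UAI*.

Zweig, A., Lin, Z., Azizi, E. and Knowles, D. A. (2025). Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987.

---

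# Supplementary Materials

## A PROOFS FOR THE UPPER BOUND

### A.1 Proof of Lemma 7

The solution $g$ is smooth and positive. Put $\varphi=\log g$ and

$$\mathcal M=\partial_t-\operatorname{tr}(D\nabla^2)-\langle2D\nabla\varphi+b',\nabla\rangle.$$

For smooth $h$ we have $\mathcal M(h/g)=(\partial_th-\mathcal Ah)/g$. If a function attains its maximum over $[0,t]\times\mathbb T^d$ at a positive time, then $\mathcal M$ of it is nonnegative there. All quantities maximized below are at most $K^C$ at time zero.

*Time derivative.* Taking $h=\partial_tg$ gives $\mathcal M\partial_t\varphi=0$. The maximum principle yields $|\partial_t\varphi|\le K^C$.

*Gradient.* We have

$$\partial_t\varphi=\operatorname{tr}(D\nabla^2\varphi)+|\nabla\varphi|_D^2+\langle b',\nabla\varphi\rangle+c'. \tag{5}$$

Differentiate (5) and pair with $\nabla\varphi$. Where $|\nabla\varphi|\ge1$, this gives

$$\tfrac12\mathcal M|\nabla\varphi|^2\le-K^{-1}|\nabla^2\varphi|^2+K^C\big(|\nabla\varphi||\nabla^2\varphi|+|\nabla\varphi|^3\big),$$

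with the Frobenius norm on matrices. Consider a maximum of $|\nabla\varphi|$ at positive time with value at least one. The inequality gives $|\nabla^2\varphi|\le K^C|\nabla\varphi|^{3/2}$ there. Then (5) gives $|\nabla\varphi|^2\le K^C|\nabla\varphi|^{3/2}$. Hence $|\nabla\varphi|\le K^C$ everywhere.

*Higher derivatives.* Let $y_\alpha=\partial^\alpha g/g$, and let $\Psi_k=\sum y_\alpha^2$, summed over ordered $k$-tuples $\alpha$. For $1\le k\le4$, the function $\mathcal My_\alpha=[\partial^\alpha,\mathcal A]g/g$ is a combination of the $y_{\alpha'}$ with $|\alpha'|\le k+1$, with coefficients at most $K^C$. Since $\partial_iy_\alpha=y_{\alpha i}-y_\alpha\partial_i\varphi$,

$$\sum_\alpha|\nabla y_\alpha|^2\ge\tfrac12\Psi_{k+1}-|\nabla\varphi|^2\Psi_k.$$

Insert both facts into $\mathcal M\Psi_k=2\sum y_\alpha\mathcal My_\alpha-2\sum|\nabla y_\alpha|_D^2$. Young's inequality gives

$$\mathcal M\Psi_k\le-\frac{\Psi_{k+1}}{2K}+B(\Psi_0+\dots+\Psi_k),\qquad B=K^C.$$

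Suppose that $2\le k\le4$ and $\Psi_0,\dots,\Psi_{k-1}\le K^C$. Then

$$\mathcal M\big(\Psi_k+2K(B+1)\Psi_{k-1}\big)\le-\Psi_k+K^C.$$

Evaluating at a maximum of the function in parentheses bounds that function by $K^C$. Induction on $k$ completes the proof. ∎

### A.2 Proof of Lemma 8

(a) The coefficients of $\mathcal L^{(\lambda)}$ have $C^4$ norms $\mathrm{poly}(N)$, so Lemma 7 applies to $g_t=e^{t\mathcal L^{(\lambda)}}g_0$. Below, $B=\mathrm{poly}(N,K)$ may grow from line to line. Fix $x$, freeze the coefficients at $x$, and set

$$\vartheta(a)=\mathbb E\Big[g_t(x+a^2b+a\sigma\xi)\exp\big(\lambda a^2q+\lambda a\langle F,\sigma\xi\rangle\big)\Big].$$

Then $\vartheta(0)=g_t(x)$, $\vartheta'(0)=0$ and $\vartheta''(0)=2\mathcal L^{(\lambda)}g_t(x)$. By Lemma 7, for $0\le a\le1$ the third derivative of the integrand is at most $B(1+|\xi|)^3e^{Ba(1+|\xi|)}g_t(x)$ in absolute value. Thus $|\vartheta'''(a)|\le Bg_t(x)$ for inverse polynomially small $a$.

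Lemma 7 also gives $|\partial_tg_t|,|\partial_t^2g_t|\le Bg_t$. Comparing the two Taylor expansions,

$$\vartheta(\sqrt\Delta)=g_{t+\Delta}(x)\big(1+O(B\Delta^{3/2})\big).$$

The weighted one-step operator is linear and preserves positivity. Iterating $t/\Delta$ times proves (a).

(b) Apply Lemma 7 to $\mathcal A=\mathcal L^*$ and $g_0=1$, and let $t\to\infty$. It follows that $\log\mu_\theta$ is $\mathrm{poly}(N)$-Lipschitz. For a suitable $\delta=\eta/\mathrm{poly}(N)$, adding $\delta\zeta$ therefore changes $\mu_\theta$ by at most $\eta/3$.

For a measurable set $A$, the function $g_0(x)=1+\mathbb P(x+\delta\zeta\in A)$ takes values in $[1,2]$ and has $C^4$ norm $O(\delta^{-4})$. By (a) with $\lambda=0$, the laws of $\hat X_T+\delta\zeta$ and $X_T+\delta\zeta$ are within $\eta/3$ for inverse polynomially small $\Delta$. Mixing contributes the last $\eta/3$. ∎

### A.3 Proof of Proposition 9

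The identity $\mathbb E_xW=\rho(x)$ follows from $\mathcal L^{(-1)}=\mathcal L^*$. The law $\nu$ is that of the diffusion at time $T$ when started from $\rho_0/\int\rho_0$, which gives the total variation bound. By (E2), the function $-\log\rho_0=\int_0^{T_0}P_tq\,dt$ has $C^4$ norm $\mathrm{poly}(N)$ and is evaluable at cost $\mathrm{poly}(N)$. Lemma 7 gives the derivative bounds on $\rho$. It remains to prove (3).

*A reference potential.* Put $\bar\kappa^2=(\Sigma+1)/\tau$. Choose a smooth $V$ such that $\omega=F-\nabla V$ satisfies $|\omega|_D\le\bar\kappa$, taking $V=0$ if that works. In either case $\sup|\nabla V|_D\le2\sup|F|_D$, so $V$ has oscillation $\mathrm{poly}(N)$. For a large enough constant in $T_0$, the oscillation of $P_{T_0}V$ is at most one. The potential $V$ is used only in the analysis.

Let $\pi\propto e^V$ be a probability density, and put

$$\Omega_t=Q_t-V(X_t)+V(X_0),\qquad U_t^\lambda h(x)=\mathbb E_x[h(X_t)e^{\lambda\Omega_t}].$$

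The generator of $U^\lambda$ is $\mathcal G^\lambda=e^{\lambda V}\mathcal L^{(\lambda)}e^{-\lambda V}$. Apply (2) to the pair $e^{(\lambda+1)V}h$ and $e^{-\lambda V}h$:

$$
\begin{aligned}
\pi(h\,\mathcal G^\lambda h)&=-\pi\big(\langle\nabla h-(\lambda+1)h\omega,\,D(\nabla h+\lambda h\omega)\rangle\big)\\
&=-\pi\big(|\nabla h-\tfrac12h\omega|_D^2\big)+(\lambda+\tfrac12)^2\,\pi\big(h^2|\omega|_D^2\big).
\end{aligned}
$$

Hence $U_t^\lambda$ has operator norm at most $e^{(\lambda+1/2)^2\bar\kappa^2t}$ on $L^2(\pi)$. For $\lambda\in\{1,-2\}$ and $t\le T$, this norm is at most $A=e^{9\bar\kappa^2T/4}$.

*The initial density.* Let $h_0(x)=\exp(-\mathbb E_x\Omega_{T_0})$. Jensen's inequality gives

$$h_0^2\le U_{T_0}^{-2}1,\qquad 1/h_0\le U_{T_0}^{1}1.$$

Therefore $\|h_0^2\|_{L^2(\pi)}\le A$ and $\pi(h_0)\ge1/\pi(1/h_0)\ge1/A$.

Let $h$ be the density of $\rho_0/\int\rho_0$ with respect to $\pi$. Since $\rho_0=h_0e^{V-P_{T_0}V}$, we have $h\le e\,h_0/\pi(h_0)\le eAh_0$. Thus $\|h^2\|_{L^2(\pi)}\le e^2A^3$.

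*The second moment.* Under $\mathbb P_x$ we have $W=(\int\rho_0)\,\pi(x)\,h(X_T)e^{-\Omega_T}$. Also $\int\rho=\int\rho_0$. The left side of (3) therefore equals

$$\pi\big((U_T^{-2}h^2)^{1/2}\big)\le\|U_T^{-2}h^2\|_{L^2(\pi)}^{1/2}\le eA^2,$$

which is the claimed bound. ∎

### A.4 Proof of Lemma 10

The bound on $r_j$ follows from the derivative bounds in Proposition 9. These also show that translations of length at most $1/\mathrm{poly}(N)$ change $\nu$ by a factor at most two.

*Density values.* Let $\eta'\in(0,1/2)$. By (3) and Markov's inequality, outside a set of $\nu$-measure $\eta'$,

$$\mathbb E_xW^2\le\Gamma\rho(x)^2,\qquad \Gamma=\eta'^{-2}e^{2+9(\Sigma+1)T/\tau}.$$

Apply Lemma 8(a) with $(g_0,\lambda)=(\rho_0,-1)$ and $(\rho_0^2,-2)$. With an inverse polynomial step, the Euler version of $W$ has relative bias at most $\eta'/4$. Outside the exceptional set, its second moment is at most $2\Gamma\rho(x)^2$.

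Average $\lceil64\Gamma/\eta'^3\rceil$ copies. Evaluate $\log\rho_0$ at all their endpoints within $\eta'/10$, with total failure probability $\eta'/2$. By Chebyshev's inequality, the result has relative error at most $\eta'$ with probability $1-\eta'$.

*Residual values.* Estimate $\mathcal L_j^*\rho/\rho$ by finite differences of mesh $a\le1/\mathrm{poly}(N)$, using $O(d^2)$ density values with $\eta'=a^3$. If all evaluations succeed, the error is at most $\mathrm{poly}(N)\,a$. For $x\sim\nu$, the translation bound shows that this happens with probability $1-O(d^2a^3)$. Clip the estimate to $[-B_0,B_0]$ and call it $\hat r_j(x)$. For a suitable $a=\eta/\mathrm{poly}(N)$,

$$\int\mathbb E|\hat r_j(x)-r_j(x)|\,\nu(dx)\le\eta/4.$$

*Smoothing.* Define $g_j(x)=\mathbb E\,\hat r_j(x+\delta\zeta)$, averaging over $\zeta$ and all internal randomness. For a suitable $\delta=\eta/\mathrm{poly}(N)$,

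$$\nu(|g_j-r_j|)\le2\cdot\eta/4+B_0d\delta\le\eta.$$

The function $g_j$ is the convolution of a function bounded by $B_0$ with a smooth product density. Hence $\|g_j\|_{C^6}\le CB_0\delta^{-6}$. At every $x$, it is the mean of a bounded random variable that can be sampled at the stated cost. It is therefore evaluable everywhere. ∎

### A.5 Proof of Proposition 11

We fix the parameters in order. First let $t_1=\tau\log(4N/\varepsilon)$, and choose $\eta=(\varepsilon/N)^{O(1)}$ with $\eta<\varepsilon/2$ and

$$t_1^2N^3(B_0+5)\eta\le\varepsilon^2/4.$$

Lemma 10 gives $\|f_{ij}\|_{C^4}\le K$ for some $1\le K=\mathrm{poly}(N/\varepsilon)$ that does not depend on $T$. Now choose $T\ge T_0$ with $T=O(\tau\log(N/\varepsilon))$ and $4KNe^{-T/\tau}\le\eta$.

We have $\mathcal L_\theta u_{ij}=P_Tf_{ij}-f_{ij}$. Both $\mu P_T$ and $\nu$ are within $Ne^{-T/\tau}$ of $\mu_\theta$. The hypothesis thus implies

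$$|\nu(f_{ij})-\mu(f_{ij})|\le5\eta.$$

Put $r=\sum_j\theta_j^*r_j=\mathcal L_{\theta^*}^*\nu/\nu$ and $g=\sum_j\theta_j^*g_j$. Since $\mu(\mathcal L_{\theta^*}g)=0$,

$$\nu(rg)=\nu(\mathcal L_{\theta^*}g)=\sum_{i,j}\theta_i^*\theta_j^*\big(\nu(f_{ij})-\mu(f_{ij})\big).$$

Using $(\sum_j|\theta_j^*|)^2\le N^3$, we obtain

$$\nu(r^2)\le\nu(rg)+\|r\|_\infty\,\nu(|r-g|)\le N^3(5+B_0)\eta.$$

For the true semigroup, $\nu P_t^{\theta^*}-\nu=\int_0^t(r\nu)P_s^{\theta^*}ds$. Markov operators contract $L^1$, so

$$\mathrm{TV}(\nu,\mu)\le Ne^{-t_1/\tau}+\tfrac12t_1\,\nu(r^2)^{1/2}\le\varepsilon/2.$$

Finally, $\mathrm{TV}(\nu,\mu_\theta)\le Ne^{-T/\tau}\le\varepsilon/2$. ∎

### A.6 Proof of Theorem 4

Suppose all estimates in Algorithm 1 have the stated accuracy. Note that $\langle\theta,w^{ij}\rangle=\mu(\mathcal L_\theta u_{ij})$ and $\langle\theta^*,w^{ij}\rangle=0$. If the algorithm stops, Proposition 11 shows that it succeeds.

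Otherwise $\langle\theta-\theta^*,w\rangle\ge2\eta$ and $|w|\le B_1$. Projection does not increase the distance to $\theta^*$, so the next iterate satisfies

$$|\theta_{\mathrm{new}}-\theta^*|^2\le|\theta-\theta^*|^2-3\eta^2/B_1^2.$$

There are thus at most $4N^2B_1^2/(3\eta^2)=\mathrm{poly}(N/\varepsilon)$ updates. We stop the algorithm if it exceeds this number.

The functions $\mathcal L_lu_{ij}$ are bounded by $\mathrm{poly}(N/\varepsilon)$. By Hoeffding's inequality, polynomially many samples give the required accuracy in every round. By Lemma 10, followed by (E1), (E2) and (E1), these functions are evaluable at cost

$$\mathrm{poly}(N/\varepsilon)\,e^{C(\Sigma+1)T/\tau}=(N/\varepsilon)^{O(1+\Sigma)}.$$

A union bound keeps the total failure probability below $0.01$. ∎

## B PROOFS FOR THE LOWER BOUND

Throughout, $n\ge s_0$ is large. We use one elementary fact, which follows from the Fourier series of a wrapped Gaussian. A vector of $O(n)$ independent Gaussians, each of variance at least $n$, has density within $e^{-n}$ of one when reduced modulo one.

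### B.1 Proof of Lemma 12

The generator has the form $\mathcal L_1+\theta\mathcal L_2$, so we take $\Theta=\{1\}\times[0,1]$. The coefficients are smooth because $\beta$ vanishes near the discontinuities of $\iota$. Their $C^6$ norms and the inverse ellipticity are $\mathrm{poly}(n)$.

The matrix $D$ is diagonal, and no diagonal entry depends on its own coordinate. Hence $\operatorname{div}D=0$. Taking $V=0$,

$$\kappa^2\le\sup_x\sum_i\frac{b_i^2}{D_{ii}}\le\frac{18n}{c_0^2\ell}+\frac{Cm}{\sigma_0^2\ell}=O(s).$$

For mixing, consider the event that $R_t\in[0.22,0.28]$ for all $t\in[1,2]$. From any starting point, the law of $R_2$ restricted to this event dominates a constant multiple of the uniform law on $[0.24,0.26]$.

On this event the write drift is off during $[1,2]$. Condition successively on the paths of $R$, of $(R,\Phi)$ and of $(R,\Phi,Z)$. Each of $\Phi$, $Z$ and $Y$ then receives a Gaussian increment of variance at least $\Lambda$ per coordinate. Given $R$, the triple $(\Phi_2,Z_2,Y_2)$ therefore has density at least $1/2$.

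Thus $P_2^\theta(x,\cdot)$ dominates an absolute constant times a fixed probability measure. Doeblin's argument gives $\tau=O(1)$. ∎

### B.2 Proof of Lemma 13

Use the sampler of Lemma 8(b) with uniform initial law, $T$ a large integer multiple of $n$, and $1/\Delta$ a multiple of $n^2$. For small $c_1$, both $T/\Delta$ and $1/\delta$ are $\mathrm{poly}(n/\eta)$ and at most $2^{n/10}$. We omit hats on the Euler chain. All times lie on its grid, and increments are lifted to $\mathbb R$.

*Regular paths.* Call a path of $(R,\Phi)$ *regular* if:

1. $R$ moves by less than $0.1$ in every time interval of length at most $n^{-2}$;
2. $|\Phi_{t'}-\Phi_t-(t'-t)/\ell|\le c_0$ whenever $0\le t'-t\le2\ell$ and $\varrho_2=0$ on $[t,t')$.

For a given pair of times, these conditions fail with probability at most $2e^{-n^2/200}$ and $2e^{-9n/4}$, respectively. The path is therefore regular except with probability $e^{-n}$.

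Choose $c_0$ so small that, on a complete passage of the respective support to which condition 2 applies,

$$\sum\chi(\Phi_t)\Delta/\ell\in[1.9,2.1],\qquad \sum\psi(\Phi_t)\Delta/\ell\in[0.499,0.501]. \tag{6}$$

*The last wipe.* Condition on a regular path. A *wipe* is a block of steps of duration $n^{-2}$ on which $\varrho_1=1$ throughout or $\alpha_1=1$ throughout. Let $t_0$ be the end of the last wipe, or $0$ if there is none.

During a wipe the write drift vanishes, and $Y$ receives independent noise of variance at least $n^4$. At total variation cost $e^{-n}$, we may replace $Y_{t_0}$ by an independent uniform vector.

By condition 1, every step with $\varrho_2\ne0$ lies in a wipe. Hence $\varrho_2=0$ from $t_0$ on. Lift $\Phi_{t_0}$ to $(0.05,1.05]$ and consider the ideal clock $\Phi_{t_0}+(t-t_0)/\ell$. By condition 2 it cannot reach $1.1$, since crossing $[1.05,1.1]$ would produce a later wipe. After $t_0$, the supports of $\chi$, $\alpha_2$ and $\psi$ can therefore be met only in this order, during a single cycle.

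Call a regular path *active* if, after $t_0$, it has both a write step ($\chi\ne0$) and a translation step ($\psi\ne0$).

*Inactive paths.* Without a translation step, $\theta$ and $v$ do not act after $t_0$. Without a write step, $Y$ stays uniform and independent of the other coordinates. In both cases the output law does not depend on $\theta$ or $v$.

*Active paths.* Let $z=\iota(Z)$ at the first write step after $t_0$. At that step $Z$ is uniform, given the path of $(R,\Phi)$. Since $\beta$ is $\frac12$-periodic in each coordinate, $z$ is uniform and independent of the subsequent values of $\beta(Z_t)$.

Between the first and last write steps, each coordinate of $Z$ accumulates variance at most $\ell/\Lambda\le n^{-5}$. Except with probability $e^{-n}$, no coordinate moves by $1/(40n)$ during this time. Then $\iota(Z_t)=z$ at every write step with $\beta(Z_t)\ne0$.

Let $S_t=\sum_{t_0\le t'<t}\psi(\Phi_{t'})\Delta/\ell$, which is zero during all write steps. The offset

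$$\Xi_t=Y_t-G(z)-\theta S_tv$$

starts uniform and independent of $z$. It has the same noise as $Y$, and its $j$-th coordinate has drift

$$-\ell^{-1}(1-\varrho_1)\chi\beta\,\sin2\pi\Xi_j. \tag{7}$$

So $\Xi$ can be generated without knowing $z$, $G$, $\theta$ or $v$.

After the last write step the clock crosses the plateau of $\alpha_2$. The noise that $Z$ receives there does not affect $Y$. At cost $e^{-n}$, we may replace $Z_T$ by an independent uniform vector $Z'$. The output is then

$$\big(R_T,\ \Phi_T,\ Z',\ G(z)+\Xi_T+\theta S_Tv\big). \tag{8}$$

*The simulator.* The procedure $\mathrm{Sim}$ draws the path of $(R,\Phi)$ and continues as follows.

- On an irregular path, it returns a uniform point.
- On a regular inactive path, it runs the chain with $\theta=0$ and a fresh uniform $Y_{t_0}$.
- On an active path, it generates $\Xi$ by (7) and returns (8) with $y$ in place of $G(z)$.

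Finally it adds $\delta\zeta$. The replacements above cost at most $4e^{-n}\le\eta$, which proves (a).

For (b), only active paths matter. If $y$ is uniform on the grid, then given $S_T$, the vector $y+S_Tv$ has the law of $y$ translated by at most $2^{-n}$ in each coordinate. After adding $\delta\zeta$, this translation changes the law by at most $Cm2^{-n}/\delta\le2^{-n/2}$. ∎

### B.3 Proof of Lemma 14

Use $\mathrm{Sim}$ with $\eta=2^{-c_1n}$ and $y=G(z)$ for uniform $z$. Let $E_{\theta'}$ be the set of states with $\Phi\in[0.7,0.9]$ for which some $z'\in\{0,1\}^n$ satisfies

$$\operatorname{dist}_{\mathbb T}\big(Y_j,\ G_j(z')+\theta'v_j/2\big)\le0.01\quad\text{for at least }90\%\text{ of the indices }j.$$

*The probability of $E_{\theta'}$ under $\theta'$.* Brownian motion started uniformly stays in $(0.5,1)$ for time $2\ell$ with probability at least $e^{-C\ell}$. Given $R$, the clock $\Phi_T$ is uniform. So with probability at least $0.1e^{-C\ell}-e^{-n}$, the path is regular, $R\in(0.5,1)$ on $[T-2\ell,T]$, and $\Phi_T\in[0.75,0.85]$.

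Such a path is active and passes completely through the write and translation zones after $t_0$. With conditional probability at least $1/2$, we have $\beta=1$ throughout the write. Indeed, all seed coordinates start at distance at least $1/(10n)$ from $\{0,\frac12\}$ with probability $(1-0.4/n)^n\ge0.6$.

Each $\Xi_j$ is uniform when the write begins. With probability $0.98$, it is at least $0.01$ away from $1/2$. The noiseless flow of (7) multiplies $\tan\pi\Xi_j$ by

$$\exp\Big(-2\pi\sum\chi\Delta/\ell\Big)\le e^{-11.9},$$

and so brings such a point within $10^{-4}$ of zero.

From the first write step to time $T$, the noise has total variance at most $\sigma_0^2$. By Grönwall's inequality and (6), noise and discretization move the endpoint by at most $e^{4.2\pi}$ times the supremum of the accumulated noise, plus $O(\Delta)$. Fix $\sigma_0$ so that this is at most $0.005$ with probability $0.99$.

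Together with $|S_T-\frac12|\le0.001$, each index satisfies the inequality defining $E_{\theta'}$, with $z'=z$, with probability at least $0.97$. By Markov's inequality, at least $90\%$ of the indices do so with probability at least $0.7$. Since $n=s\ell$ and $s\ge s_0$, the error terms $e^{-n}$ and $2\eta$ can be absorbed. Hence there is an absolute $C_1$ with

$$\mu_{\theta'}(E_{\theta'})\ge e^{-C_1\ell}\qquad\text{for all }G,v,\theta'. \tag{9}$$

*The probability under a distant parameter.* Fix $\theta\in\{0,1\}$. Let $E^\theta$ be the union of the $E_{\theta'}$ with $\theta'\in[0,1]$ and $|\theta'-\theta|\ge1/2$. After enlarging the tolerance to $0.015$, it suffices to consider the $26$ such values $\theta'\in0.02\mathbb Z$.

Let $v$ be uniform, fix $z'$ and $\theta'$, and consider outputs of $\mathrm{Sim}(\theta,v,G(z))$ with clock in $[0.7,0.9]$. If the path is irregular, $Y$ is uniform. If it is regular and inactive, there was no write step after $t_0$, and $Y$ is again uniform.

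If the path is active, condition on everything except $v$. By (8) and (6), the two choices of $v_j$ give values of $Y_j-G_j(z')-\theta'v_j/2$ that differ by

$$|\theta S_T-\theta'/2|\in[0.249,0.501].$$

At most one of them is within $0.015$ of zero.

In every case, the indices meet the tolerance independently, each with probability at most $1/2$. Hoeffding's inequality and a union bound give

$$\mathbb E_v\,\mu_\theta(E^\theta)\le26\cdot2^ne^{-0.32m}+2\eta\le3\eta.$$

For at least $99\%$ of the vectors $v$, we thus have $\mu_0(E^0)+\mu_1(E^1)\le600\eta$. For $s\ge s_0$, this is less than $e^{-C_1\ell}/2$. Comparison with (9) proves the lemma. ∎

### B.4 Proof of Theorem 5

Lemma 12 gives the stated values of $N$, $\tau$ and $\Sigma$. Take $\varepsilon$ no larger than the bound in Lemma 14. In (a), the family consists of all pairs $(G,v)$. In (b), $G$ is the pseudorandom generator, with its output read as $m$ numbers of $n$ bits.

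Suppose a learner succeeds with probability $2/3$ within budget $\mathcal T=\lceil2^{cn}\rceil$. Draw $v$ and $\theta\in\{0,1\}$ uniformly. By Lemma 14, rounding the learner's output recovers $\theta$ with probability at least $0.66$.

Set $\eta=1/(100\mathcal T)$, which is admissible in Lemma 13 for small $c$. In experiment $i\in\{0,\dots,\mathcal T\}$, generate the samples with $\mathrm{Sim}$. Use independent inputs $G(z)$ for the first $i$ samples and independent uniform inputs for the rest.

By Lemma 13(a), the probability of recovering $\theta$ in experiment $\mathcal T$ is at least $0.64$. The answers to coefficient queries do not depend on $\theta$. By Lemma 13(b), the probability in experiment $0$ is therefore at most $0.51$.

Given a challenge $y$, choose $i\in\{1,\dots,\mathcal T\}$ uniformly and run experiment $i$ with $y$ as the $i$-th input. Accept if $\theta$ is recovered. By telescoping, this distinguishes $G(z)$ from a uniform vector with advantage at least $0.13/\mathcal T$.

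Each coefficient query needs one evaluation of $G$. The distinguisher therefore makes at most $\mathcal T\,\mathrm{poly}(n/\eta)\le2^{C'cn}$ evaluations, for an absolute $C'$ and large $n$.

(a) Draw $G$ uniformly. The experiments with challenge $G(z)$ and with a uniform challenge can be coupled to agree until $G$ is evaluated at $z$. In the second experiment, $z$ is independent of everything the distinguisher sees. The advantage is therefore at most $2^{C'cn-n}$. For small $c$, this contradicts the lower bound $0.13/\mathcal T$.

(b) The distinguisher also runs in time $2^{O(cn)}$, and this remains true at finite precision. Each Euler step amplifies rounding errors by at most a polynomial factor, outside a negligible event. Each case distinction, and each sample bit read by the learner, compares a variable of density at most $2^{O(n)}$ with fixed thresholds. Hence $2^{O(cn)}$ bits of precision make the effect of rounding negligible. Fixing the random bits gives a circuit of size $2^{O(cn)}$ with advantage $2^{-O(cn)}$. If $c$ is small in terms of $\gamma$, this contradicts the security of the generator. ∎
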